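# Big Data and the Evidence for Abundance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partial least squares (PLS) predicts at the root-$n$ rate in abundant regressions, and its record in applications has been read as a sign that such regressions are common. We ask how much abundance a dataset can demonstrate: how large can a lower confidence bound on the number of active predictors be? We show that its order cannot exceed $n^{2/3}$ when the absolute standardized coefficients have a bounded sum, whatever the number $p$ of predictors and their covariance. For abundant regressions with bounded noise we find the exact order, $\min\{p,\sqrt{n/\log(1+p/n)}\}$. For the one-component latent variable model with $p$ polynomially larger than $n$ we find the exact constant. Thus a fixed fraction of the predictors in an abundant regression can be shown to be active only if $p=O(n^{2/3})$.

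**Key Words:** Abundant regressions, Lower confidence bounds, Partial least squares, Sparse regressions.

## 1 Introduction

An analyst with more predictors than cases usually adopts one of two working beliefs. The regression may be sparse, with only a few predictors that matter, or it may be abundant, with many predictors that each add a little. Cook and Forzani (2018) gave the second belief a theoretical footing by showing that one-component PLS predictions in an abundant regression converge at the root-$n$ rate for any $p$. They regarded the prevalence of abundance as unsettled, and suggested that the long record of PLS in chemometrics counts in its favor.

That suggestion raises a question which, to our knowledge, has not been studied. Suppose that a regression really is abundant. *How many predictors could we prove to be active, to a skeptic who accepts the linear model but not the PLS model?*

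The answer is far fewer than are present. PLS succeeds because the predictors are good substitutes for one another, and this same redundancy lets a small subset imitate the whole collection. We make the point precise in three steps.

**A ceiling.** If the absolute standardized coefficients have a bounded sum, as they do under abundance, no method can demonstrate more than order $n^{2/3}$ active predictors. This is a finite-sample result with no condition on $p$ or on the predictor covariance.

**The exact order.** As predictors are added to an abundant regression, the demonstrable number first grows like $p$. It peaks at $p\asymp n^{2/3}$, falls like $n/\sqrt p$ until $p\asymp n$, and then falls like $\sqrt{n/\log(p/n)}$. One procedure, valid for every design, attains all three rates.

**The exact constant.** In the latent variable model of Cook and Forzani, with $p$ polynomially larger than $n$, there is a sharp threshold. The same procedure attains it.

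## 2 Abundance and sparsity

### 2.1 Linear regression

The data are $n$ independent copies of $(Y,X)$, where $X\in\mathbb R^p$ is normal with covariance $\Sigma>0$ and

$$Y=\mu+\beta^T(X-E(X))+\epsilon. \tag{1}$$

The error $\epsilon\sim N(0,\tau^2)$ is independent of $X$. Let $\sigma=\mathrm{cov}(X,Y)$. We measure the size of the regression by

$$b=(\beta^T\Sigma\beta)^{1/2}/\tau,\qquad L=\sum_j|\beta_j|\,\Sigma_{jj}^{1/2}/\tau. \tag{2}$$

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbf e_j$ is a coordinate vector. The letters $c$ and $C$ denote positive constants that are free of $n$ and $p$ and may change between appearances. Limits are taken as $n,p\to\infty$ with $\log p=o(n)$.

### 2.2 Abundance

Let $(\Gamma,\Gamma_0)$ be an orthogonal matrix with $\Gamma\in\mathbb R^{p\times r}$, and suppose that

$$\Sigma=\Gamma\Lambda\Gamma^T+\Omega,\qquad \Omega=\Gamma_0\Omega_0\Gamma_0^T,\qquad \beta\in\mathrm{span}(\Gamma). \tag{3}$$

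We call the regression *abundant* if, for a fixed $r$ and a fixed $M\ge1$,

- the eigenvalues of $\Lambda$ are at least $p/M$,
- $b^2$ and the eigenvalues of $\Omega_0$ lie in $[1/M,M]$, and
- $\Sigma_{jj}\le M$ for all $j$.

With $r=1$ this is the case $\sigma^T\sigma\asymp p$ of Corollary 1 in Cook and Forzani (2018), for predictors with bounded variances and nondegenerate noise. Taking $r>1$ allows several PLS components, as well as the large noise eigenvalues of their Corollary 4.

Let $\gamma_j^T$ be the $j$-th row of $\Gamma$. Since $\gamma_j^T\Lambda\gamma_j\le M$ and $\mathrm{tr}(\Sigma)\le Mp$,

$$\|\gamma_j\|^2\le \frac{M^2}{p},\qquad \frac1{M^2p}\le\frac{\|\beta\|^2}{\tau^2}\le\frac{M^2}p,\qquad \frac{|\beta_j|}\tau\le\frac{M^2}p. \tag{4}$$

Hence at least $p/M^6$ of the coefficients are nonzero.

The leading example is the latent variable model

$$X=E(X)+\Theta\nu+e, \tag{5}$$

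where $\Theta=(\theta_j)\in\mathbb R^p$, $\nu\sim N(0,1)$, and $e\sim N(0,\pi^2I_p)$ is independent of $(\nu,Y)$. Here $r=1$, $\Gamma=\Theta/\|\Theta\|$, $\Lambda=\|\Theta\|^2+\pi^2$ and $\Omega=\pi^2(I-\Gamma\Gamma^T)$.

### 2.3 Sparsity

Predictor $j$ is *active* if $\beta_j\ne0$, so that it adds information to the other predictors. Let $\|\beta\|_0$ be the number of active predictors, and call $\beta$ *$k$-sparse* if $\|\beta\|_0\le k$.

Fix $0<\alpha<1$. A statistic $\hat k$ is a *valid bound* if

$$\Pr(\hat k>\|\beta\|_0)\le\alpha\quad\text{for all }\mu,\beta,\tau. \tag{6}$$

The distribution of $X$ is held fixed in (6), so a valid bound may use knowledge of $\Sigma$. A bound is *conditionally valid* if (6) holds given $X_1,\dots,X_n$, for every design. Our negative results apply to all valid bounds, and our positive results are attained by a conditionally valid one.

## 3 Counting active predictors

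### 3.1 Review

The theory of abundant regression takes abundance as an assumption (Cook, Forzani and Rothman, 2012; Cook and Forzani, 2018, 2019; Basa et al., 2024). Giannone, Lenza and Primiceri (2021) compared sparse and dense models empirically. Fan, Lou and Yu (2024) developed tests for the adequacy of factor regression and of sparse regression. Our concern is the largest $k$ for which any test can reject $k$-sparsity.

One-sided inference about complexity goes back to Donoho (1988). Lower bounds on the number of signals among independent observations were studied by Meinshausen and Rice (2006), Cai, Jin and Low (2007) and Carpentier and Verzelen (2019).

The closest work in regression is that of Nickl and van de Geer (2013) and Carpentier and Verzelen (2021) on the worst-case distance from the $k$-sparse vectors needed for rejection. Carpentier and Verzelen require $\Sigma$ to have bounded eigenvalues, which excludes abundance. An abundant regression is within squared distance $O(1/k)$ of a $k$-sparse one, so the separation rate $n^{-1/2}+k\log p/n$ of Nickl and van de Geer suggests the answer $\sqrt{n/\log p}$. This turns out to be the right order when $p$ is polynomially larger than $n$, but it gives neither the constant nor the peak at $n^{2/3}$.

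We also draw on the theory of sparse signal detection (Ingster, 1997; Donoho and Jin, 2004; Ingster, Tsybakov and Verzelen, 2010; Arias-Castro, Candès and Plan, 2011). The function $\psi$ of Section 3.5 is the detection boundary from that literature at sparsity $\sqrt n$, and the truncated second moment method comes from there too. In our problem sparsity is the null hypothesis, and errors must be controlled even for sparse vectors chosen after seeing the design.

### 3.2 Technical objective

Our main goal is to show that the best valid bounds in an abundant regression have order

$$K=\min\Big\{p,\ \sqrt{n/\log(1+p/n)}\Big\}. \tag{7}$$

Considering $p\le n^2$ and $p>n^2$ separately shows that $K\to\infty$ and $K\log p=o(n)$.

We first describe the bound that attains this order. If only a few predictors produced a strong regression on the leading components, they would leave visible partial correlations with the response. A strong regression with no such traces is therefore evidence of many active predictors.

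Remove the sample means by an orthogonal transformation. This gives $y=\mathbf X\beta+\tau g$, where $\mathbf X$ has $n-1$ rows and columns $x_j$, and $g\sim N(0,I_{n-1})$. Let $P$ project onto $r$ leading left singular vectors of $\mathbf X$. We use these in place of PLS scores because they do not depend on $y$. Put $Q=I-P$, $d=n-1-r$, $u_j=Qx_j/\|Qx_j\|$ and $U=(u_1,\dots,u_p)$, with $0/0=0$. Define

$$z_j=\sqrt d\,\frac{u_j^TQy}{\|Qy\|},\qquad T_t=\sum_j(|z_j|-t)_+^2,\quad t=0,1,2,\dots \tag{8}$$

Related statistics with multiple thresholds were used by Zhong, Chen and Xu (2013).

Fix $0<\alpha'<1$. Let $c_t$ be the smallest number with $\Pr(T_t>c_t\mid\mathbf X)\le\alpha'2^{-t-1}$ when $\beta=0$. The data *pass the residual check* if $T_t\le c_t$ for all $t$. Set $V=\|Py\|/\|Qy\|$ if they pass and $V=0$ otherwise.

Let $V_k\in[0,\infty]$ be the smallest number such that $\Pr(V>V_k\mid\mathbf X)\le\alpha$ in every $k$-sparse regression. Our bound is

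$$\hat k_*=\min\{k:V\le V_k\},$$

with $\hat k_*=p$ if the set is empty. It is conditionally valid because $\hat k_*>\|\beta\|_0$ implies $V>V_{\|\beta\|_0}$. It uses $r$, but not $M$, $\Sigma$ or $\tau$, and it remains valid if $r$ is wrong.

### 3.3 A ceiling for arbitrary predictor covariance

Maurey's sampling argument (Pisier, 1981) gives a $k$-sparse vector within squared $\Sigma$-distance $\tau^2L^2/k$ of $\beta$. The two regressions are then indistinguishable when $k\gg nL^2$. We can do much better by letting the sparse vector depend on the test, because a power function has little curvature in most directions.

The following lemma turns that fact into sparsity. Its proof uses the concave penalty of Zhang (2010). Second-order conditions for this penalty were used to obtain sparse estimators by Liu et al. (2017).

**Lemma 1** *Let $f$ be twice continuously differentiable on a Euclidean space, let $m\ge1$ be an integer and let $\Delta\ge0$. Suppose that $\mathrm{tr}\{\Pi\nabla^2f(v)\}\ge-\Delta$ for all $v$ and all orthogonal projections $\Pi$ of rank $m$. Let $a_1,\dots,a_p$ have length at most $L$. Then the maximum of $f$ over their convex hull exceeds its maximum over convex combinations of at most $2m$ of them by at most $2\Delta L^2/m^2$.*

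PROOF. Let $\mathbf A=(a_1,\dots,a_p)$, take $\omega>2\Delta L^2/m$, and put $R(x)=\omega\int_0^x(1/m-s)_+\,ds$. Let $w$ maximize $f(\mathbf Aw)-\sum_jR(w_j)$ over the probability simplex. Since $0\le R(x)\le\omega x/m$, the value $f(\mathbf Aw)$ is within $\omega/m$ of the maximum of $f$ over the hull.

At most $m$ coordinates of $w$ are $1/m$ or larger. Suppose that $m+1$ coordinates lie in $(0,1/m)$, where $R''=-\omega$. Let the $m$ columns of $O$ be an orthonormal basis for the vectors that are supported on these coordinates and sum to zero. Put $B=\mathbf AO$ and $H=\nabla^2f(\mathbf Aw)$, so that $\|B\|_F^2\le(m+1)L^2\le2mL^2$.

The second-order condition at $w$ is $B^THB\le-\omega I_m$. Thus $B$ has rank $m$, and the projection $\Pi$ onto its span satisfies

$$\mathrm{tr}(\Pi H)\le-\omega\,\mathrm{tr}\{(B^TB)^{-1}\}\le-\frac{\omega m^2}{\|B\|_F^2}\le-\frac{\omega m}{2L^2}<-\Delta.$$

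This contradiction shows that $w$ is $2m$-sparse. Now let $\omega$ decrease to $2\Delta L^2/m$. □

**Theorem 1** *Under (1), for any $p$ and $\Sigma$, every valid bound satisfies*

$$\Pr(\hat k>2m)\le\alpha+\frac{2nL^2}{m^{3/2}},\qquad m=1,\dots,n-1.$$

*For a conditionally valid bound, the same inequality holds given any design, with $\|x_j\|^2/n$ replacing $\Sigma_{jj}$ in $L$.*

PROOF. Take $\tau=1$ and $\beta\neq0$. Let $f(v)$ be the probability that $\hat k>2m$ when the coefficient vector is $\Sigma^{-1/2}v$. Let $\Xi$ be the $n\times p$ matrix of standardized predictors $\Sigma^{-1/2}(X_i-E(X))$, and let $\boldsymbol\epsilon$ be the vector of errors. Differentiating the likelihood twice gives

$$\mathrm{tr}\{\Pi\nabla^2f(v)\}=E\big[1(\hat k>2m)\{\boldsymbol\epsilon^TW\boldsymbol\epsilon-\mathrm{tr}(W)\}\big],\qquad W=\Xi\Pi\Xi^T.$$

The factor in braces has mean zero and variance $2E\,\mathrm{tr}(W^2)=2nm(n+m+1)\le4n^2m$. Subtracting $1/2$ from the indicator and using the Cauchy–Schwarz inequality, we may take $\Delta=n\sqrt m$.

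The point $\Sigma^{1/2}\beta$ is a convex combination of the vectors $a_j=L\,\mathrm{sign}(\beta_j)\Sigma^{1/2}\mathbf e_j/\Sigma_{jj}^{1/2}$. By (6), $f\le\alpha$ at combinations of at most $2m$ of them. Lemma 1 gives the first conclusion.

For a fixed design, let $f(v)$ be the corresponding probability when $y\sim N(v,I)$, holding the mean of $\bar Y$ fixed. The same calculation with $W=\Pi$ gives $\Delta=\sqrt{m/2}$. The point $\mathbf X\beta$ is a convex combination of multiples of the $x_j$ with length $\sqrt nL$, so Lemma 1 applies again. □

Since $L^2\le\|\beta\|^2\mathrm{tr}(\Sigma)/\tau^2$, we obtain a ceiling for PLS models with any number of components and any noise eigenvalues.

**Corollary 1** *If $\beta$ lies in the span of the eigenvectors of $\Sigma$ with eigenvalues at least $\lambda$, then Theorem 1 holds with $L^2$ replaced by $b^2\mathrm{tr}(\Sigma)/\lambda$. In particular, if $b$ and the $\Sigma_{jj}$ are bounded and $\lambda\asymp p$, then $\limsup\Pr(\hat k>k)\le\alpha$ whenever $k/n^{2/3}\to\infty$.*

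Some restriction on $L$ is needed. Take $\Sigma=I$ and $p=\lfloor n/2\rfloor$. With probability tending to one, the usual confidence ellipsoid lies within distance $C\tau$ of $\beta$. If every $\beta_j=2C\tau/\sqrt p$, each vector in the ellipsoid then has at least $3p/4$ nonzero coordinates. So order $n$ active predictors can be demonstrated, with $b$ bounded, when the predictors are not substitutes for one another.

### 3.4 Asymptotic results for abundant regressions

We begin with the negative side, taking $\tau=1$, $\mu=0$ and $E(X)=0$ without loss of generality. Let $\tilde\beta$ satisfy $\Gamma^T\tilde\beta=\Gamma^T\beta$, and suppose that $v=\Sigma^{1/2}(\tilde\beta-\beta)$ has length less than one. We call the regression with the same predictors, coefficients $\tilde\beta$ and error variance $1-\|v\|^2$ a *twin*. A twin has the same joint distribution of $(Y,\Gamma^TX)$ as the abundant regression, and it retains $\sigma^T\sigma\asymp p$.

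Put $\xi=\Sigma^{-1/2}X$ and $\epsilon=Y-\beta^TX$. Under a twin,

$$(\epsilon,\xi^T)^T\sim N(0,I+B_v),\qquad B_v=\begin{pmatrix}0&v^T\\ v&0\end{pmatrix}.$$

Let $\mathcal L_v$ be its sample likelihood ratio relative to the abundant regression. The next lemma is a version of a calculation in Verzelen and Villers (2010).

**Lemma 2** *Let $\rho=v^Tv'$. For any event $\mathcal G$, under the abundant regression,*

$$E(\mathcal L_v\mathcal L_{v'}1_{\mathcal G})=(1-\rho)^{-n}\,{\Pr}_{v,v'}(\mathcal G).$$

*Under $\Pr_{v,v'}$ the cases $(\epsilon_i,\xi_i)$ are independent centered normal vectors with covariance $\Psi=(I+B_v)(I-B_{v'}B_v)^{-1}(I+B_{v'})$, and $\mathrm{cov}(\xi,\epsilon)=(v+v')/(1-\rho)$.*

PROOF. For one case, the integrand is a normal kernel with precision $(I+B_v)^{-1}+(I+B_{v'})^{-1}-I=\Psi^{-1}$, which is positive definite. Its total mass is $\det(I-B_{v'}B_v)^{-1/2}$. This equals $(1-\rho)^{-1}$ because $B_{v'}B_v=\mathrm{diag}(\rho,v'v^T)$. The first column of $I+B_{v'}$ is an eigenvector of $B_{v'}B_v$ with eigenvalue $\rho$, which gives the first column of $\Psi$. □

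We construct sparse twins by sampling predictors in a way that is balanced on $\Gamma$, in the sense of survey sampling (Deville and Tillé, 2004).

**Lemma 3** *For every $\varepsilon>0$ there is a $C$ such that, for large $n$, the distribution of the sample is within total variation distance $\varepsilon$ of a mixture of $CK$-sparse twins.*

PROOF. By (4), deleting up to $p/(2M^2)$ rows of $\Gamma$ leaves $\sum\gamma_j\gamma_j^T\ge I_r/2$. So some remaining row is at distance at least $(2p)^{-1/2}$ from any given proper subspace of $\mathbb R^r$. Choosing rows one at a time, we obtain $p_0=\lfloor p/(2rM^2)\rfloor$ disjoint $r$-tuples $\mathcal I$ with $|\det(\sqrt p\,\Gamma_{\mathcal I})|\ge2^{-r/2}$. The rows of $\sqrt p\,\Gamma_{\mathcal I}$ are bounded, so $\|\Gamma_{\mathcal I}^{-1}\|\le C\sqrt p$.

Let $m=\lceil D\sqrt{n/\log(1+p/n)}\,\rceil$, where $D$ is a large constant. If $m>p_0$, then $p$ is at most a constant multiple of $K$ and the regression itself will serve. Otherwise, partition the predictors into $m$ groups, each of size at most $Cp/m$ and containing at least $cp/m$ of the tuples. Constants in the rest of this proof do not depend on $D$.

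Independently in each group $G$, draw an index $j$ and a tuple $\mathcal I$, uniformly and independently. Let $\beta_G$ be $\beta$ with its coordinates outside $G$ set to zero. Define

$$\tilde\beta_G=|G|\beta_j\mathbf e_j+w,$$

where $w$ is the unique vector supported on $\mathcal I$ that makes $\Gamma^T\tilde\beta_G=\Gamma^T\beta_G$. Then $\tilde\beta=\sum_G\tilde\beta_G$ has at most $\min\{p,(r+1)m\}$ nonzero coordinates.

Put $\delta_G=\tilde\beta_G-\beta_G$ and $\delta=\sum_G\delta_G$. Since $w$ is linear in $\beta_G-|G|\beta_j\mathbf e_j$, we have $E(w\mid\mathcal I)=0$ and so $E(\delta_G)=0$. By (4), both terms of $\tilde\beta_G$ have length at most $C/m$. Each index and each tuple is drawn with probability at most $Cm/p$, so $\|E(\delta_G\delta_G^T)\|\le C/(mp)$. With a prime denoting an independent copy,

$$\|\delta_G\|\le C/m,\qquad E(\delta_G^T\delta_G')^2\le C/(m^3p).$$

Now $\rho=\delta^T\Omega\delta'$, and both $|\rho|$ and $\|v\|^2$ are at most $C/m\le1/8$ for large $n$. By Lemma 2, the chi-squared divergence of the mixture satisfies

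$$1+\chi^2=E(1-\rho)^{-n}=\sum_{i\ge0}\binom{n+i-1}{i}E(\rho^i).$$

The moment $E(\rho^i)$ is the quadratic form of $\Omega^{\otimes i}$ at $E(\delta^{\otimes i})$, so it lies between $0$ and $M^iE(\delta^T\delta')^i$. The binomial coefficient is at most $(2n)^i/i!$ for $i\le n$ and at most $4^i$ for $i>n$. Therefore

$$1+\chi^2\le\prod_GE\exp(2nM\delta_G^T\delta_G')+2^{-n}.$$

Each exponent has mean zero and absolute value at most $s=C_1n/m^2$. Using $e^x\le1+x+x^2e^{|x|}$, the product is at most $\exp\{C(n/p)se^s\}$. For $\eta=2C_1/D^2\le1$,

$$se^s\le e^{2s}-1\le(1+p/n)^\eta-1\le\eta p/n.$$

Hence $\chi^2\le e^{C\eta}-1+2^{-n}$, which is less than $\varepsilon^2$ for large $D$ and $n$. □

The positive side rests on two propositions, both proved in the Supplement. The first describes a typical design. Let $S=\max_{|J|\le2d}\|U_J\|$, where $U_J$ holds the columns of $U$ indexed by $J$.

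**Proposition 1** *In an abundant regression, $\|Q\mathbf X\beta\|/\tau=o_p(1)$ and $\|P\mathbf X\beta\|/\tau=b\sqrt n\{1+o_p(1)\}$. Let $1\le k\le p/(2M^2)$ with $k=O(K)$. With probability tending to one,*

$$\|Uw\|^2\ge\phi\|w\|^2\quad\text{and}\quad\|P\mathbf Xw\|^2\le Ak\|Q\mathbf Xw\|^2\quad\text{for all $k$-sparse }w, \tag{9}$$

*and $S^2\le C\log(e+p/n)$, where $\phi=1/(3M^2)$ and $A=3M^2$. Under (5) with $p/n\to\infty$, these conclusions hold with $\phi=1-o(1)$, $A=\{1+o(1)\}\max_j\theta_j^2/\pi^2$ and $S^2\le\{4+o(1)\}\log(p/n)$.*

Fix a design with these properties and consider any $k$-sparse vector $\tilde\beta$, with support $J$. Since $V$ is scale invariant, we may take $y=\mathbf X\tilde\beta+g$. Define

$$\kappa^2=\frac d{d+\|Q\mathbf X\tilde\beta\|^2},\qquad h=\kappa Q\mathbf X\tilde\beta,\qquad\zeta_j=u_j^Th,\qquad\tilde y=\kappa Qy=h+\kappa Qg.$$

Then $1-\kappa^2=\|h\|^2/d$ and $E\|\tilde y\|^2=d$. Gaussian concentration gives $\|\tilde y\|=\sqrt d+O_p(1)$ uniformly in $\tilde\beta$. Also $h\in\mathrm{span}(U_J)$. Consequently

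$$z_j=\{1+o_p(1)\}(\zeta_j+\kappa u_j^Tg),\qquad\sum_{j\in J}\zeta_j^2\ge\phi\|h\|^2, \tag{10}$$

where the factor $1+o_p(1)$ is the same for all $j$.

For a standard normal $Z$, let $q_t=\Pr(|Z|>t)\le e^{-t^2/2}$ and

$$H_t(\zeta,\kappa)=E(|\zeta+\kappa Z|-t)_+^2,\qquad G_t=\sum_j\{H_t(\zeta_j,\kappa)-H_t(0,\kappa)\}.$$

Every term of $G_t$ is nonnegative because $H_t$ is even and convex in $\zeta$.

**Proposition 2** *The following hold for large $n$ and $p$.*

I. *Suppose that $p\le n^2$, and that $t\ge S$ or $p\le2d$. The residual check is passed with probability at most $\alpha$ if*

$$G_t-pq_t\|h\|^2/d\ \ge\ C_0\big\{S\sqrt{(1+t)pq_t}+S^2(1+t)\big\}, \tag{11}$$

*where $C_0$ depends only on $\alpha$ and $\alpha'$.*

II. *For fixed $\eta>0$, the check fails whenever $\max_j|z_j|>(1+\eta)\sqrt{2\log p}$.*

By (10) and part II, the check fails with probability tending to one if some $\zeta_j^2\ge9\log p$.

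**Lemma 4** *Fix $0<\eta<1/2$ and let $k$ be as in Proposition 1. Suppose that, for large $n$ and the designs of that proposition, the check is passed with probability at most $\alpha$ under every $k$-sparse $\tilde\beta$ with*

$$\|h\|^2\ge(1-2\eta)^2b^2n/(Ak). \tag{12}$$

*Then $\liminf\Pr(\hat k_*>k)\ge1-\alpha'$ in the abundant regression.*

PROOF. If a $k$-sparse $\tilde\beta$ violates (12), then (9) gives $\kappa\|Py\|\le(1-2\eta)b\sqrt n+\|Pg\|$, while $\kappa\|Qy\|=\sqrt d+O_p(1)$. So $\Pr\{V>(1-\eta)b\}\to0$ uniformly over these vectors. With the hypothesis, this gives $V_k\le(1-\eta)b$ for large $n$.

In the abundant regression, Proposition 1 shows that the conditional distribution of $Qy$ is within total variation distance $o_p(1)$ of its distribution when $\beta=0$. The check is therefore passed with probability at least $1-\alpha'-o(1)$. Also $\|Py\|/\|Qy\|=b+o_p(1)$. Since $V_k$ is nondecreasing in $k$, the conclusion follows. □

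**Lemma 5** *The hypothesis of Lemma 4 holds with $\eta=1/4$ and $k=\lfloor c_0K\rfloor$ if $c_0>0$ is small enough.*

PROOF. Condition (12) gives $\|h\|^2\ge cn/k$. No other constant in this proof depends on $c_0$.

Suppose first that $p\le\phi d/2$, and take $t=0$. Then $G_0=\sum_j\zeta_j^2\ge\phi\|h\|^2$. Since $K\le Cn/\sqrt p$, the left side of (11) is at least $\phi\|h\|^2/2\ge c\sqrt p/c_0$. The right side is at most $C\sqrt p$.

Suppose next that $\phi d/2<p\le n^2$. Put $l=\log(e+p/n)$, so that $k\le Cc_0\sqrt{n/l}$. Take $t=\lceil D\sqrt l\,\rceil$, with the constant $D$ so large that $t\ge S$ and $pq_tS^2(1+t)\le\phi d/4$. By Jensen's inequality,

$$H_t(\zeta,\kappa)\ge(|\zeta|-t)_+^2\ge\zeta^2/2-t^2,$$

while $H_t(0,\kappa)\le1\le t^2$. Summing over $J$ and using (10), the left side of (11) is at least

$$\phi\|h\|^2/4-2kt^2\ge(c/c_0-Cc_0)\sqrt{nl}.$$

The right side is at most $C\sqrt n$.

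Finally, if $p>n^2$, then $k\le c_0\sqrt{2n/\log p}$. By (10), some $\zeta_j^2\ge cn/k^2\ge9\log p$. □

Combining Lemmas 3–5 gives the exact order.

**Theorem 2** *Consider an abundant regression, with $K$ as in (7).*

I. *For every $\varepsilon>0$ there is a $C$ such that every valid bound has $\limsup\Pr(\hat k>CK)\le\alpha+\varepsilon$.*

II. *There is a $c>0$ such that $\liminf\Pr(\hat k_*>cK)\ge1-\alpha'$.*

**Corollary 2** *Assume the conditions of Theorem 2 and that $p\asymp n^a$. The demonstrable number of active predictors has order*

I. *$p$ if $0<a\le2/3$;*

II. *$n^{1-a/2}$ if $2/3\le a\le1$;*

III. *$\sqrt{n/\log n}$ if $a>1$.*

The case $a=2/3$ shows that the exponent in Corollary 1 cannot be improved. Past that point, collecting more active predictors reduces the number we can prove to be active. Discarding predictors does not help, since a regression can be sparse in the full set of predictors without being sparse in a subset.

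### 3.5 Asymptotic results for the latent variable model

We now assume that the regression is abundant and follows (5), and that $\liminf\log p/\log n>1$. Let $\theta_*=\max_j|\theta_j|$. We assume also that $|\theta_j|/\theta_*\to1$ uniformly over some set of $p^{1-o(1)}$ predictors. This holds for equal loadings, and almost surely for loadings sampled independently from a fixed bounded distribution. Define

$$k_0=\frac{b\pi}{\theta_*}\,\frac{\sqrt n}{\psi},\qquad
\psi=\begin{cases}\sqrt{\log(p/n)},&p\le n^2,\\ \sqrt{2\log p}-\sqrt{\log n},&p>n^2.\end{cases} \tag{13}$$

Then $\psi\asymp\sqrt{\log p}$ and $k_0\asymp K$. Writing $t_p=\sqrt{2\log p}$, we have $\psi\le t_p-\sqrt{\log n}$ in both cases. Fix $0<\varepsilon<1$.

**Lemma 6** *Let $k=\lfloor(1+\varepsilon)k_0\rfloor$. The distribution of the sample is within total variation distance $o(1)$ of a mixture of $k$-sparse twins.*

PROOF. Take $\tau=1$, and change signs so that all $\theta_j\ge0$ and $\Theta^T\beta>0$. Then $\Theta^T\beta=b+o(1)$. From the predictors with nearly maximal loadings, form $k$ disjoint groups of common size $p_1=p^{1-o(1)}/k$. Let $J$ contain one uniformly drawn member of each group. Set $\tilde\beta_j=\Theta^T\beta/(k\theta_j)$ for $j\in J$, and $\tilde\beta_j=0$ otherwise.

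This gives a twin with $v=\pi(\tilde\beta-\beta)$ and $\|v\|^2=O(1/k)$. Put $\zeta=\psi/(1+\varepsilon)$. By (4) and (13), $\sqrt n\,v_j=\{1+o(1)\}\zeta$ for $j\in J$. For two draws with overlap $N=|J\cap J'|$,

$$\rho=\pi^2(\tilde\beta^T\tilde\beta'-\|\beta\|^2)\le\{1+o(1)\}N\zeta^2/n.$$

We use the following case of Bernstein's inequality. Let $(\epsilon_i,w_i)$ be independent centered normal pairs with a common covariance tending to $I_2$. For $0\le x=o(\sqrt n)$, each tail probability of $n^{-1/2}\sum_i\{\epsilon_iw_i-E(\epsilon_iw_i)\}$ at $x$ is at most $\exp[-\{1-o(1)\}x^2/2]$.

Let $\mathcal G_J$ be the event that $n^{-1/2}\sum_i\epsilon_i\xi_{ij}\le t_p$ for all $j\in J$. We have $t_p-\zeta\ge\sqrt{\log n}+c\sqrt{\log p}$ and $k\le\sqrt n$. A union bound then shows that $\mathcal G_J$ has probability tending to one under its twin, uniformly in $J$. So the truncated mixture likelihood ratio $\bar{\mathcal L}=E_J(\mathcal L_v1_{\mathcal G_J})$ has mean tending to one.

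For its second moment, suppose that $N\ge1$ and let $w=N^{-1/2}\sum_{j\in J\cap J'}\xi_j$. Under $\Pr_{v,v'}$, Lemma 2 gives $\|\Psi-I\|\to0$ and $\sqrt n\,\mathrm{cov}(\epsilon,w)=\{2+o(1)\}\zeta\sqrt N$. On $\mathcal G_J$ we have $n^{-1/2}\sum_i\epsilon_iw_i\le t_p\sqrt N$. Since $N\log p=o(n)$, Lemma 2 and the tail bound give

$$E(\bar{\mathcal L}^2)\le E\exp\big[N\{F(\zeta)+o(\log p)\}\big],\qquad F(x)=x^2-\tfrac12(2x-t_p)_+^2.$$

Pairs with $N=0$ are covered because they have $\rho\le0$.

On $[0,t_p]$ we have $F'(x)=2\min(x,t_p-x)$, and direct substitution gives $F(\psi)=\log(p/n)$. Thus

$$F(\zeta)\le F(\psi)-(\psi-\zeta)^2/2\le\log(p/n)-c\log p.$$

As $N$ is binomial with parameters $k$ and $1/p_1$,

$$E(\bar{\mathcal L}^2)\le\exp\{(k^2/n)\,p^{-c+o(1)}\}\to1.$$

Hence $\bar{\mathcal L}\to1$ in mean square. The full mixture likelihood ratio is at least $\bar{\mathcal L}$ and has mean one, so it converges to one in mean. □

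**Lemma 7** *The hypothesis of Lemma 4 holds with $k=\lfloor(1-\varepsilon)k_0\rfloor$ and any fixed $0<\eta<\varepsilon^2/2$.*

PROOF. Since $(1-2\eta)/(1-\varepsilon)>1+\varepsilon$, Proposition 1, (10) and (12) give, for large $n$,

$$\sum_{j\in J}\zeta_j^2\ge k(1+\varepsilon)^2\psi^2.$$

We may assume that all $\zeta_j^2<9\log p$. Then $\|h\|^2\le Ck\log p=o(n)$, so $\kappa\to1$. Also, the set $J_1$ of indices in $J$ with $|\zeta_j|\ge(1+\varepsilon/2)\psi$ has at least $ck$ members.

If $p\le n^2$, take $t=\lceil\max(S,2\psi)\rceil=\{2+o(1)\}\psi$. Then $H_t(0,\kappa)\le q_t\le(n/p)^2$, the first inequality being (16) below. For $j\in J_1$,

$$H_t(\zeta_j,\kappa)\ge\Pr(\kappa Z\ge t+1-|\zeta_j|)\ge(n/p)^{(1-\varepsilon/2)^2/2+o(1)}\ge n^c\sqrt{n/p}.$$

Since $k=n^{1/2-o(1)}$, we get $G_t\ge n^{c-o(1)}\,n/\sqrt p$. Every other term in (11) is at most $n^{o(1)}\,n/\sqrt p$, so (11) holds.

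If $p>n^2$, note that (9) gives $|u_i^Tu_j|\le1-\phi=o(1)$ for $i\ne j$. By Slepian's inequality, the maximum of standard normal variables with correlations at most $1-\phi$ is stochastically no smaller than when all correlations equal $1-\phi$. Therefore

$$\max_{j\in J_1}\mathrm{sign}(\zeta_j)u_j^Tg\ge\{1-o_p(1)\}\sqrt{2\log|J_1|}\ge\sqrt{\log n}-o_p(t_p).$$

Since $\psi\ge t_p/2$, (10) gives $\max_j|z_j|\ge\{1+\varepsilon/4-o_p(1)\}t_p$. Part II of Proposition 2 now applies. □

Lemmas 4, 6 and 7 give the sharp threshold.

**Theorem 3** *Under the assumptions of this section, with $k_0$ as in (13) and any $0<\varepsilon<1$,*

I. *every valid bound has $\limsup\Pr\{\hat k>(1+\varepsilon)k_0\}\le\alpha$;*

II. $\liminf\Pr\{\hat k_*>(1-\varepsilon)k_0\}\ge1-\alpha'$.

The threshold does not depend on $\alpha$ or $\alpha'$, and knowing $\Sigma$ does not raise it. It is proportional to $\pi/\theta_*$, so predictors that measure the latent variable more accurately leave less evidence of abundance.

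For a sense of scale, take equal loadings with $\theta_*=\pi$, a population $R^2$ of one half and $n=625$. Formula (13) gives $k_0\approx15$ when $p=10^4$ and $k_0\approx9$ when $p=10^6$, although every predictor is active. These are values of the limiting formula and not finite-sample guarantees.

## 4 Conclusions

Abundance makes prediction easy, but it is hard to verify. Once $p$ is of larger order than $n^{2/3}$, an abundant regression cannot be distinguished from a mixture of regressions in which a vanishing fraction of the predictors are active. This applies to every summary of the data, including the cross-validated error of PLS and its comparison with the lasso. The success of PLS can support the claim that many predictors are *correlated* with the response, since the twins share that property. By itself it cannot show that more than order $K$ of them are active. None of this weakens the case for PLS as a method of prediction.

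Our results assume normality, and Theorems 2 and 3 require $\log p=o(n)$. The critical values $V_k$ involve a supremum over sparse regressions, and we make no claim that they can be computed quickly. For weaker signals, with $\sigma^T\sigma\asymp p^s$ and $s<1$, Corollary 1 gives a ceiling but we have not determined the exact order.

## Supplement

We use three standard facts.

- A nonnegative $\ell$-Lipschitz function of a standard normal vector differs from its root mean square by more than $\ell(1+x)$ with probability at most $2e^{-x^2/2}$. This combines Gaussian concentration with the Poincaré inequality (Boucheron, Lugosi and Massart, 2013).
- A $d\times j$ standard normal matrix $\mathbf G$ satisfies $\big|\|\mathbf Gw\|-\sqrt d\big|\le\sqrt j+x$ for all unit vectors $w$, with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
- A coordinate of a uniform point on the sphere of radius $\sqrt d$ in $\mathbb R^d$ exceeds $t$ in absolute value with probability at most $2e^{-t^2/2}$ (Ball, 1997, Lemma 2.2).

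PROOF OF PROPOSITION 1. Write $\mathbf X=\mathbf Z\Lambda^{1/2}\Gamma^T+\mathbf N$. Here $\mathbf Z$ is $(n-1)\times r$ standard normal, and $\mathbf N$ is independent of it with independent $N(0,\Omega)$ rows. Let $P_Z$ project onto $\mathrm{span}(\mathbf Z)$ and let $Q_Z=I-P_Z$. Since $\mathbf N\Gamma=0$,

$$\mathbf X\mathbf X^T-\mathrm{tr}(\Omega)I=\mathbf H+\mathbf D,\qquad\mathbf H=\mathbf Z\Lambda\mathbf Z^T,\qquad\mathbf D=\mathbf N\mathbf N^T-\mathrm{tr}(\Omega)I.$$

For a fixed unit vector $x$, $E\|\mathbf Dx\|^2=n\,\mathrm{tr}(\Omega^2)\le M^2np$. Hence $\|\mathbf DP_Z\|=O_p(\sqrt{np})$ and $\|\mathbf D\|\le\|\mathbf D\|_F=O_p(n\sqrt p)=o_p(np)$. With probability tending to one, the $r$ nonzero eigenvalues of $\mathbf H$ are at least $cnp$.

The projection $Q$ commutes with $\mathbf H+\mathbf D$, and $\|Q(\mathbf H+\mathbf D)Q\|\le\|\mathbf D\|$ by Weyl's inequality. From the identity

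$$QP_Z\mathbf H=Q(\mathbf H+\mathbf D)Q\,QP_Z-Q\mathbf DP_Z$$

we obtain $(cnp-\|\mathbf D\|)\|QP_Z\|\le\|\mathbf DP_Z\|$. Since $\|\mathbf X\|_F=O_p(\sqrt{np})$, it follows that

$$\|P-P_Z\|=\|QP_Z\|=O_p\{(np)^{-1/2}\},\qquad\|Q\mathbf X-Q_Z\mathbf N\|=O_p(1). \tag{14}$$

The vector $\mathbf X\beta/\tau$ lies in $\mathrm{span}(\mathbf Z)$ and has length $b\sqrt n\{1+o_p(1)\}$. With (14), this proves the first two assertions.

Given $\mathbf Z$, and in an orthonormal basis for the range of $Q_Z$, the matrix $Q_Z\mathbf N$ has $d$ independent $N(0,\Omega)$ rows. Apply the second standard fact to each set of $j$ columns and take a union bound. With probability at least $1-2/n$, all $j$-sparse $w$ satisfy

$$\Big|\|Q_Z\mathbf Nw\|-\sqrt d\,\|\Omega^{1/2}w\|\Big|\le\Big\{\sqrt j+\sqrt{2j\log(ep/j)+2\log n}\Big\}\|\Omega^{1/2}w\|. \tag{15}$$

For $k$-sparse $w$, (4) gives $\|\Gamma^Tw\|^2\le(kM^2/p)\|w\|^2\le\|w\|^2/2$. Thus $\|w\|^2/(2M)\le w^T\Omega w\le M\|w\|^2$. Since $k\log p=o(n)$, (14) and (15) with $j=k$ give

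$$\|Q\mathbf Xw\|^2=\{1+o_p(1)\}\,n\,w^T\Omega w$$

uniformly over these $w$. In particular, $\|Qx_j\|^2=\{1+o_p(1)\}n\Omega_{jj}$ uniformly in $j$. This proves the first inequality in (9).

The columns of $P_Z\mathbf N$ have squared lengths distributed as $\Omega_{jj}\chi_r^2$, so the largest is $O_p(\log p)$. By (14),

$$\max_j\|Px_j\|\le\sqrt n\,\big\{\max_j\|\Lambda^{1/2}\gamma_j\|+o_p(1)\big\},$$

where $\|\Lambda^{1/2}\gamma_j\|^2\le M$. The second inequality in (9) follows from $\|P\mathbf Xw\|\le\sqrt k\,\|w\|\max_j\|Px_j\|$. The bound on $S$ follows from (14), from (15) with $j=\min(p,2d)$, and from the estimate of $\|Qx_j\|$.

Under (5) with $p/n\to\infty$, we have $\|\Omega\|=\pi^2$ and $\Lambda^{1/2}\gamma_j=\{1+o(1)\}\theta_j$. Also $w^T\Omega w=\{1-o(1)\}\pi^2\|w\|^2$ for $k$-sparse $w$. Substituting these into the same inequalities gives the sharper constants. □

PROOF OF PROPOSITION 2. For part I, define the $S$-Lipschitz function

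$$\Phi(x)=\max_{|J|\le2d}\Big\{\sum_{j\in J}(|u_j^Tx|-t)_+^2\Big\}^{1/2}.$$

If $\|x\|^2\le2d$, then $\Phi(x)^2$ equals the sum over all $j$. This is immediate when $p\le2d$. When $t\ge S$, a set of $2d$ indices with $|u_j^Tx|>t$ would give $2dt^2<S^2\|x\|^2\le2dS^2$, which is impossible. In particular $\sqrt{T_t}=\Phi(\sqrt d\,\tilde y/\|\tilde y\|)$, and so

$$|\sqrt{T_t}-\Phi(\tilde y)|\le S\,\big|\|\tilde y\|-\sqrt d\big|.$$

Let $\mathcal M=\sum_jH_t(\zeta_j,\kappa)$. Since $p\le n^2$, concentration of $\|\tilde y\|$ gives, for large $n$,

$$0\le\mathcal M-E\Phi(\tilde y)^2\le pE\{\|\tilde y\|^21(\|\tilde y\|^2>2d)\}\le1.$$

Applying concentration to both $\|\tilde y\|$ and $\Phi(\tilde y)$, and using $S\ge1$,

$$\Pr\{|\sqrt{T_t}-\sqrt{\mathcal M}|>S(3+2x)\}\le4e^{-x^2/2}.$$

When $\tilde\beta=0$, this gives $\sqrt{c_t}\le\sqrt{\mathcal M_0}+CS\sqrt{1+t}$, where $\mathcal M_0=pH_t(0,1)$. So the check is passed with probability at most $\alpha$ once $\sqrt{\mathcal M}\ge\sqrt{\mathcal M_0}+C'S\sqrt{1+t}$, where $C'$ depends only on $\alpha$ and $\alpha'$.

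Gaussian integration by parts gives $\partial H_t(0,\kappa)/\partial(\kappa^2)=\Pr(\kappa|Z|>t)\le q_t$. Hence

$$H_t(0,\kappa)\le q_t,\qquad H_t(0,1)-H_t(0,\kappa)\le q_t(1-\kappa^2). \tag{16}$$

Thus $\mathcal M_0\le pq_t$ and $\mathcal M-\mathcal M_0\ge G_t-pq_t\|h\|^2/d$. Squaring the preceding condition shows that (11) is sufficient.

For part II, take $t=\lceil(1+\eta/2)\sqrt{2\log p}\,\rceil$. When $\beta=0$, the third standard fact gives $\Pr(T_t>0)\le2pe^{-t^2/2}\le\alpha'2^{-t-1}$ for large $p$. So $c_t=0$, and the check fails whenever $\max_j|z_j|>t$. □
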